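# ON THE UNIQUENESS OF LIMIT FORMULAS FOR CLARKE'S NORMALS AND GRADIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Treiman represented Clarke's normal cone by weak* sequential limits of Fréchet $\varepsilon$-normals, and of Hadamard $\varepsilon$-normals subject to a uniformity condition. We ask whether a different notion of normal could remove that condition. In a Banach space of dimension at least two, consider any notion of $\varepsilon$-normal that is homogeneous, local and covariant under affine automorphisms. If its limits lie in Clarke's cone for every closed set, then they are limits of Fréchet $\varepsilon$-normals. Such a notion can therefore generate Clarke's cone only in an Asplund space. If it does so and is monotone under inclusion, its limits form exactly the Kruger–Mordukhovich cone. Parallel results hold for lower semicontinuous functions. Finally, Clarke's tangent cone is the lower limit of some local, translation invariant notion of tangent if and only if the space is reflexive.

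**1. Introduction.** This paper examines how much freedom there is in representing Clarke's normal cone and generalized gradients by limits. Throughout, $E$ is a real Banach space with $\dim E\ge2$, $B(x,r)$ is an open ball, and $d_C$ is the distance to a closed set $C$.

For $x\in C$, the *Clarke tangent cone* $T_C(x)$ consists of those $h$ for which $d_C(z+th)/t\to0$ as $z\to x$ in $C$ and $t\searrow0$. The *normal cone* $N_C(x)$ is its polar. If $f$ is lower semicontinuous (lsc) and finite at $x$, its *generalized gradient* is
$$\partial f(x):=\{v:(v,-1)\in N_{\operatorname{epi}f}(x,f(x))\};$$
see [5]. Treiman [18] looked for formulas
$$N_C(x)=\operatorname{cl}^*\operatorname{co}\hat N(C,x)\tag{1.1}$$
that do not depend on the choice of norm. Here $\hat N(C,x)$ is the set of weak* limits of sequences of $\varepsilon_k$-normals at points $x_k\to x$, with $\varepsilon_k\to0$. He proved (1.1) for Fréchet $\varepsilon$-normals when $E$ has an equivalent Fréchet smooth norm. Mordukhovich and Shao [14] extended this to Asplund spaces. In this case $\hat N$ is the limiting cone $\hat N_F$ of Kruger and Mordukhovich [12].

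To reach Gateaux smooth spaces such as $\ell_1$, Treiman used Hadamard $\varepsilon$-normals, which are defined by sponges in place of neighborhoods. Their limits can leave $N_C(x)$, so he admitted only those sequences whose sponges are uniform. This condition concerns the sequence as a whole.

Is uniformity needed only because Hadamard normals were the wrong choice? That is, does some other norm independent notion of normal give (1.1) with unrestricted sequences? And where (1.1) is available, can some cone other than $\hat N_F$ stand under the convex hull?

We consider every notion of $\varepsilon$-normal that is homogeneous, local and covariant under affine automorphisms, and call it a *rule of normals*. No calculus is assumed. The answers are as follows.

(A) The limits of a rule lie in Clarke's cone for all closed sets if and only if, for some constant $K$, each of its $\varepsilon$-normals is a Fréchet $K\varepsilon$-normal at arbitrarily close points (Theorem 4.1).

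(B) A rule satisfying (1.1) for all closed sets exists if and only if $E$ is Asplund. If such a rule is monotone under inclusion, then $\hat N=\hat N_F$ (Theorem 4.2).

(C) In $\mathbf R^n$, $n\ge 2$, the limiting cone is the *largest* local, covariant cone that has closed graph and lies in Clarke's cone. It is the only such cone containing the proximal normals. In infinite dimensions every local, covariant subcone of Clarke's cone with weak* sequentially closed graph is trivial on half-spaces (Corollary 4.4).

Section 6 proves the analogues of (A), (B) and the finite dimensional part of (C) for subgradients of lsc functions. There norm independence is not needed. Section 7 shows that the corresponding formula for tangent cones, with a local and translation invariant notion of tangent, is possible exactly in reflexive spaces. All of these results come from one construction, given in §3, which also shows in what sense Treiman's uniformity is necessary.

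The earlier converse results known to us each concern one fixed notion of normal. Borwein and Giles [2] treat proximal normals, Fabian and Mordukhovich [8] characterize Asplund spaces through Fréchet normals, and Treiman [17] gives the counterexample for Hadamard normals. The formulas of Borwein and Ioffe [3] hold outside Asplund spaces, but they pass through the distance function, which supplies a uniformity of its own.

On the axiomatic side, it is classical that the limiting constructions are the *smallest* ones with certain natural properties; see Ioffe [9], Mordukhovich [13] and, more recently, Voisei [19]. The closest result to ours is Ioffe's theorem [10, 11] that the $G$-subdifferential is the only subdifferential that is trustworthy, robust, tight and geometrically compatible on all Banach spaces. Tightness is a calculus property. Our upper bound uses only containment in Clarke's cone, and it holds in each space separately. Failure of the closed graph property was known for Clarke's cone in $\mathbf R^3$ [15] and for $\hat N_F$ in Hilbert space [13, Example 1.7]. Statement (C) accounts for both failures.

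**2. Rules of normals.** The letters $v,w,p$ denote elements of $E^*$. An automorphism is a bounded linear bijection of $E$.

**DEFINITION 2.1.** A *rule of normals* $\nu$ assigns a set $\nu_\varepsilon(C,x)\subset E^*$ to each closed $C\subset E$, $x\in C$ and $\varepsilon>0$, subject to the following conditions.

(N1) $0\in\nu_\varepsilon(C,x)\subset\nu_{\varepsilon'}(C,x)$ for $\varepsilon\le\varepsilon'$, and $\lambda\nu_\varepsilon(C,x)=\nu_{\lambda\varepsilon}(C,x)$ for $\lambda>0$.

(N2) If $C$ and $C'$ agree near $x$, then $\nu_\varepsilon(C,x)=\nu_\varepsilon(C',x)$.

(N3) If $T$ is an automorphism, $b\in E$ and $v\in\nu_\varepsilon(C,x)$, then
$$v\circ T^{-1}\in\nu_{\|T^{-1}\|\varepsilon}(TC+b,\,Tx+b).$$

The rule is *monotone* if $x\in C\subset C'$ implies $\nu_\varepsilon(C',x)\subset\nu_\varepsilon(C,x)$. It is *exact* if $\nu_\varepsilon$ does not depend on $\varepsilon$, and then we write $\nu(C,x)$.

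EXAMPLE 2.2. Let $F_\varepsilon(C,x)$ be the set of $v$ such that
$$\langle v,z-x\rangle\le\varepsilon|z-x|\tag{2.1}$$
for all $z\in C$ near $x$. Following [18], call $S$ a *sponge* around $x$ if each $h\ne0$ has a neighborhood $Y$ with $x+[0,\lambda]Y\subset S$ for some $\lambda>0$. Let $H_\varepsilon(C,x)$ be the set of $v$ that satisfy (2.1) on $C\cap S$ for some sponge $S$ around $x$. Both $F$ and $H$ are monotone rules.

The Fréchet normals $F_0(C,x):=\bigcap_{\varepsilon>0} F_\varepsilon(C,x)$ form a monotone exact rule, as do the proximal normals in a Hilbert space. Clarke's cone and the limiting cone are exact rules that are not monotone.

**DEFINITION 2.3.** Let $\hat N_\nu(C,x)$ be the set of weak* limits of sequences $v_k\in\nu_{\varepsilon_k}(C,x_k)$, where $x_k\to x$ in $C$ and $\varepsilon_k\to0$. Let $\hat N^s_\nu(C,x)$ be the set of norm limits of such sequences. The rule $\nu$ *generates Clarke's cone* if
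$$N_C(x)=\operatorname{cl}^*\operatorname{co}\hat N_\nu(C,x)$$
for all closed $C$ and all $x\in C$.

The following known facts will be used.

**THEOREM 2.4.** (i) [18, Theorem 4.2] *In every Banach space, $\hat N_F(C,x)\subset N_C(x)$.*

(ii) [14; 13, Theorems 2.35 and 3.57] *If $E$ is Asplund, then $F$ generates Clarke's cone. Moreover, each element of $\hat N_F(C,x)$ is the weak\* limit of a sequence $v_k\in F_0(C,x_k)$ with $x_k\to x$ in $C$.*

(iii) [6, Theorem I.5.3] *If $E$ is not Asplund, there are an equivalent norm $\|\cdot\|$ and a $\theta>0$ such that, for every $x\neq0$,*
$$\limsup_{h\to0}\frac{\|x+h\|+\|x-h\|-2\|x\|}{\|h\|}\ge\theta.$$

**3. Assembling closed sets.** A local rule sees only the shape of a set near the points $x_k$. We therefore ask what these shapes alone imply about Clarke's cone at the limit point.

Let $C_1,C_2,\dots$ be closed sets containing $0$. A closed set $D$ is a *realization* of $(C_k)$ if there are points $a_k\to0$ such that $D$ agrees with $a_k+C_k$ near $a_k$, for every $k$.

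**THEOREM 3.1.** *For $v\in E^*$ the following are equivalent.*

(a) *$v\in N_D(0)$ for every realization $D$ of $(C_k)$.*

(b) *Each $h$ with $\langle v,h\rangle>0$ has a neighborhood $Y$ with this property: for infinitely many $k$, there are points $z\in C_k$ arbitrarily close to $0$ such that $C_k\cap(z+(0,\lambda]Y)=\emptyset$ for some $\lambda>0$.*

REMARK. Suppose that $v_k\in H_{\varepsilon_k}(C_k,0)$ with sponges $S_k$, that $\varepsilon_k\to0$, and that $v_k\to v$ weak*. Treiman's uniformity requires each $h$ with $\langle v,h\rangle>0$ to have a neighborhood $Y$ such that $[0,\lambda_k]Y\subset S_k$ for large $k$ and suitable $\lambda_k>0$.

After shrinking $Y$ we have $\langle v_k,\cdot\rangle>\varepsilon_k|\cdot|$ on $Y$ for large $k$. Thus (b) holds with $z=0$ and all large $k$. Conversely, if (b) holds in this form, the sponges $S_k\cup(E\setminus C_k)$ are uniform. So, apart from passage to subsequences and nearby points, uniformity is exactly what the local shapes must satisfy to force $v$ into Clarke's cone.

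Two lemmas are needed. Fix $y\in E$ and $p\in E^*$ with $|y|=|p|=\langle p,y\rangle=1$. For $\eta>0$ put
$$Pz:=z-\langle p,z\rangle y,\qquad K_\eta:=\{h:|Ph|\le\eta\langle p,h\rangle\}.$$
Then $\|P\|\le2$, the set $K_\eta$ is a closed convex cone, and
$$|h|\le(1+\eta)\langle p,h\rangle\qquad(h\in K_\eta).\tag{3.1}$$

**DEFINITION 3.2.** A point $z\in C$ is *$\eta$-mobile* in $C$ if it is a limit of points of $C\cap(z+K_\eta)$ other than $z$.

The first lemma is a form of Treiman's criterion [17, Lemma 2.1]. Its proof is the usual Bishop–Phelps argument.

**LEMMA 3.3.** *Let $D$ be closed with $0\in D$. Suppose that, for each $\eta>0$, all points of $D$ in some neighborhood of $0$ are $\eta$-mobile in $D$. Then $y\in T_D(0)$.*

**PROOF.** Fix $\eta$, and choose $r$ so that all points of $D\cap B(0,2r)$ are $\eta$-mobile. Let $z\in D\cap B(0,r)$ and $0<t<r/(1+\eta)$. The set
$$Q:=\{u\in D\cap(z+K_\eta):\langle p,u-z\rangle\le t\}$$
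is closed, contains $z$, and lies in $B(0,2r)$. Ekeland's principle [7] gives a $u\in Q$ with
$$\langle p,u'-u\rangle\le|u'-u|/(2+\eta)\qquad(u'\in Q).$$
If $\langle p,u-z\rangle<t$, mobility gives a $u'\ne u$ in $Q\cap(u+K_\eta)$, and this contradicts (3.1). So $\langle p,u-z\rangle=t$, and
$$d_D(z+ty)\le|u-z-ty|=|P(u-z)|\le\eta t.\qquad\square$$

We now describe the construction. Let closed sets $C_k\ni0$ and radii $r_k>0$ be given. Choose $0<s_k<\min\{r_k,4^{-k-1}\}$ and set
$$a_k:=4^{-k}y,\qquad \rho_k(z):=\frac{|\langle p,z-a_k\rangle|+k|Pz|}{s_k},\qquad V_k:=\{z:\rho_k(z)<1\}.$$
Since $|z-a_k|\le s_k\rho_k(z)$, the closures of the $V_k$ are pairwise disjoint, miss $0$, and accumulate only at $0$. We cut these increasingly thin holes out of $E$ and place a piece of $C_k$ in each:
$$D_0:=E\setminus\bigcup_kV_k,\qquad D:=D_0\cup\bigcup_k\big((a_k+C_k)\cap V_k\big).\tag{3.2}$$
Both sets have open complements, and $D$ is a realization of $(C_k)$.

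**LEMMA 3.4.** (a) *Every point of $D_0$ is $1$-mobile in $D_0$, and $y\in T_{D_0}(0)$.*

(b) *Suppose that $\eta_k\to0$ and that, for all large $k$, every point of $C_k\cap B(0,r_k)$ is $\eta_k$-mobile in $C_k$. Then $y\in T_D(0)$.*

**PROOF.** Interior points of $D_0$ are $\eta$-mobile for all $\eta$. So is $0$, because $2a_k\in D_0$ for all $k$.

Any other point $z$ of $D_0$ satisfies $\rho_k(z)=1$ for some $k$. Since $\dim E\ge2$, there is a unit vector $e\in\ker p$ with $Pz=|Pz|e$. For $t>0$,
$$s_k\,\rho_k\big(z+t(y+e/k)\big)=|\langle p,z-a_k\rangle+t|+k|Pz|+t\ge s_k.$$
Hence $z+t(y+e/k)\in D_0$ for small $t$, and $z$ is $(1/k)$-mobile in $D_0$. A small neighborhood of $0$ meets $\overline{V_k}$ only for large $k$, so Lemma 3.3 gives (a).

Mobility in $D_0$ implies mobility in $D$. Under the hypothesis of (b), the points of $D\cap V_k$ are $\eta_k$-mobile in $D$ for large $k$, since $V_k$ is open. Lemma 3.3 applies again. $\square$

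**PROOF OF THEOREM 3.1.** Assume (b). Let $D$ be a realization with points $a_k$, and let $\langle v,h\rangle>0$. We may take $Y=B(h,\rho)$. For infinitely many $k$, choose $z_k$ as in (b), with $|z_k|<1/k$, inside an open neighborhood of $0$ on which $D-a_k$ and $C_k$ agree. Then $d_D(a_k+z_k+th)\ge\rho t$ for small $t$. Thus $h\notin T_D(0)$, which proves (a).

Suppose that (b) fails for $h$. We may assume $|h|=1$ and take $y=h$ in the construction. For $m\ge3$ we have $B(y,1/m)\subset K_{4/m}\setminus\{0\}$. The failure of (b) for $Y=B(y,1/m)$ gives an index $k_m$ such that, for each $k\ge k_m$, all points of $C_k$ near $0$ are $(4/m)$-mobile. Take the $k_m$ strictly increasing. For $k_m\le k<k_{m+1}$, put $\eta_k=4/m$ and choose $r_k$ accordingly. Lemma 3.4(b) gives a realization $D$ with $y\in T_D(0)$, so $v\notin N_D(0)$. $\square$

**4. The normal cone theorems.** The first theorem describes the rules whose limits stay inside Clarke's cone. The second concerns those that generate it.

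**THEOREM 4.1.** *For a rule of normals $\nu$ the following are equivalent, each being required for all closed $C$ and all $x\in C$.*

(a) $\hat N_\nu(C,x)\subset N_C(x)$.

(b) $\hat N^s_\nu(C,x)\subset N_C(x)$.

(c) *If $v\in\nu_\varepsilon(C,x)$, then every neighborhood of $x$ contains a $z\in C$ with $v\in F_{K\varepsilon}(C,z)$. Here $K$ is a constant depending only on $\nu$.*

(d) $\hat N_\nu(C,x)\subset\hat N_F(C,x)$.

**THEOREM 4.2.** *A rule of normals that generates Clarke's cone exists on $E$ if and only if $E$ is Asplund. On an Asplund space, a monotone rule $\nu$ generates Clarke's cone if and only if $\hat N_\nu(C,x)=\hat N_F(C,x)$ for all closed $C$ and all $x\in C$.*

Covariance lets us squeeze a set toward the line $\mathbf Ry$ before placing it in a hole. For $M\ge1$ let
$$R_Mz:=\langle p,z\rangle y+\frac1MPz=\frac1Mz+\Big(1-\frac1M\Big)\langle p,z\rangle y.$$
Then $p\circ R_M=p$, $PR_M=P/M$, $\|R_M\|\le1$ and $\|R_M^{-1}\|\le3M$.

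**LEMMA 4.3.** *If $|v|=1$ and $M\ge1$, there is an automorphism $T$ with*
$$p\circ T=v,\qquad\|PT\|\le18/M,\qquad\|T^{-1}\|\le27M.$$

**PROOF.** Take a unit vector $y'$ with $\langle v,y'\rangle\ge3/4$. Put $u=y$ if $|\langle v,y\rangle|\ge1/4$. Failing that, put $u=y'$ if $|\langle p,y'\rangle|\ge1/4$. In the remaining case put $u=(y+y')/2$. Then $|u|\le1$, and both $|\langle p,u\rangle|$ and $|\langle v,u\rangle|$ are at least $1/4$. The maps
$$Sz=z+\frac{\langle v-p,z\rangle}{\langle p,u\rangle}u,\qquad S^{-1}z=z-\frac{\langle v-p,z\rangle}{\langle v,u\rangle}u$$
are mutually inverse and have norms at most $9$. Also $p\circ S=v$. Take $T=R_MS$. $\square$

**PROOF OF THEOREM 4.1.** The implications (c)$\Rightarrow$(d) and (a)$\Rightarrow$(b) follow from the definitions. Theorem 2.4(i) gives (d)$\Rightarrow$(a). It remains to show that (b) fails when (c) does.

Suppose that no constant works in (c). For each $k$, the choice $K=k^2$ yields a closed set $A_k$ and a $v_k\in\nu_{\varepsilon_k}(A_k,x_k)$ such that
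$$v_k\notin F_{k^2\varepsilon_k}(A_k,z)\quad\text{for all }z\in A_k\text{ near }x_k.\tag{4.1}$$
In particular $|v_k|>k^2\varepsilon_k$. By (N1) and (N3) we may assume that $|v_k|=1$ and $x_k=0$. Then $M_k:=1/(k\varepsilon_k)>1$. Let $T_k$ be given by Lemma 4.3 for $v_k$ and $M_k$, and put $C_k=T_kA_k$. By (N3) and (N1),
$$p\in\nu_{27/k}(C_k,0).\tag{4.2}$$

By (4.1), each $z\in A_k$ near $0$ is a limit of points $z'\in A_k$ with $\langle v_k,z'-z\rangle>k^2\varepsilon_k|z'-z|$. For $h=T_k(z'-z)$ this gives
$$|Ph|\le18k\varepsilon_k|z'-z|<\frac{18}k\langle v_k,z'-z\rangle=\frac{18}k\langle p,h\rangle.$$
So there is an $r_k>0$ such that every point of $C_k\cap B(0,r_k)$ is $(18/k)$-mobile.

Form $D$ by (3.2). Lemma 3.4(b) gives $y\in T_D(0)$, so $p\notin N_D(0)$. On the other hand, (4.2), (N3) and (N2) give $p\in\nu_{27/k}(D,a_k)$. Hence $p\in\hat N^s_\nu(D,0)$, and (b) fails. $\square$

**PROOF OF THEOREM 4.2.** Both "if" statements follow from Theorem 2.4(ii). Suppose that $\nu$ generates Clarke's cone. By Theorem 4.1, $\hat N_\nu\subset\hat N_F$.

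*The space is Asplund.* If it is not, a familiar example (compare [8]) gives a contradiction. Take the norm of Theorem 2.4(iii) and let $C=\{z:\|z\|\ge1\}$. Neither $\hat N_F$ nor $N_C$ depends on the norm, so we compute with this one.

Let $\|x\|=1$ and $v\in F_\varepsilon(C,x)$. For small $h$ put $\alpha_\pm=\|x\pm h\|-1$. Applying (2.1) to the points $(x\pm h)/(1+\alpha_\pm)$ of $C$ gives
$$\langle v,\pm h-\alpha_\pm x\rangle\le2\varepsilon\|h\|.$$
Adding these inequalities and using Theorem 2.4(iii), we get $-\langle v,x\rangle\le4\varepsilon/\theta$. For $\|u\|=1$ and $t>0$ the point $x+t(x+u)$ is in $C$, so $\langle v,x+u\rangle\le2\varepsilon$. Hence $\|v\|\le(2+4/\theta)\varepsilon$. At interior points of $C$ we have $\|v\|\le\varepsilon$.

It follows that $\hat N_F(C,x)=\{0\}$, and therefore $N_C(x)=\{0\}$. This is false when $\|x\|=1$, since $-x\notin T_C(x)$.

*If $\nu$ is monotone, then $F_0(C,x)\subset\hat N^s_\nu(C,x)$.* Suppose that $v$ is in the first set but not the second. Then $v\ne0$. Both sets are cones and are covariant, so by Lemma 4.3 we may assume that $x=0$ and $v=p$. There is then a $\delta>0$ such that
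$$z\in C\cap B(0,\delta),\quad w\in\nu_\varepsilon(C,z)\quad\Longrightarrow\quad\varepsilon+|w-p|\ge\delta.\tag{4.3}$$
Form $D_0$ and $D$ from $C_k=R_kC$ and $r_k=\delta/(3k)$. Since $p\circ R_k^{-1}=p$, we have $p\in F_0(D,a_k)$. Thus $p\in N_D(0)$ by Theorem 2.4(i).

Because $\nu$ generates Clarke's cone and $\langle p,y\rangle=1$, some $w\in\hat N_\nu(D,0)$ has $\langle w,y\rangle>0$. Write $w$ as the weak* limit of $w_j\in\nu_{\varepsilon_j}(D,z_j)$, where $z_j\to0$ and $\varepsilon_j\to0$. The sequence $(w_j)$ is bounded.

If infinitely many $z_j$ were in $D_0$, monotonicity would give $w\in\hat N_\nu(D_0,0)\subset N_{D_0}(0)$. This contradicts Lemma 3.4(a). So for large $j$ we have $z_j\in V_k$, where $k=k(j)\to\infty$, and also $\beta_j:=\langle w_j,y\rangle>0$.

The point $z_j'=R_k^{-1}(z_j-a_k)$ lies in $C\cap B(0,\delta)$. By (N1)–(N3) and $\|R_k\|\le1$,
$$w_j\circ R_k=\beta_jp+\tfrac1k\,w_j\circ P\in\nu_{\varepsilon_j}(C,z_j').$$
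Dividing by $\beta_j$ and applying (4.3) yields
$$\delta\beta_j\le\varepsilon_j+2|w_j|/k(j)\to0.$$
This contradicts $\beta_j\to\langle w,y\rangle>0$, and the inclusion is proved.

Finally, let $v\in\hat N_F(C,x)$. By Theorem 2.4(ii), $v$ is the weak* limit of some $v_k\in F_0(C,x_k)$ with $x_k\to x$. The inclusion just proved gives $v_k'\in\nu_{1/k}(C,x_k')$ with $|v_k'-v_k|<1/k$ and $|x_k'-x_k|<1/k$. Hence $v\in\hat N_\nu(C,x)$. $\square$

Say that an exact rule has *closed graph* if $\hat N_\nu(C,x)=\nu(C,x)$ for all $C$ and $x$. In infinite dimensions this means weak* sequential closedness.

**COROLLARY 4.4.** *Let $\nu$ be an exact rule with closed graph such that $\nu(C,x)\subset N_C(x)$ for all closed $C$ and all $x\in C$.*

(a) *If $E=\mathbf R^n$, $n\ge2$, then $\nu\subset\hat N_F$. If $\nu$ also contains the proximal normals, then $\nu=\hat N_F$.*

(b) *If $E$ is infinite dimensional, then $\nu(C,x)=\{0\}$ whenever $C$ is a closed half-space.*

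**PROOF.** In $\mathbf R^n$ the cone $\hat N_F$ consists of the limits of proximal normals [16, Chapter 6]. So (a) follows from Theorem 4.1.

Suppose that (b) fails. By $\nu\subset N_C$, (N1), (N3) and Lemma 4.3, the rule then contains the outer normals of every half-space at its boundary points.

The Josefson–Nissenzweig theorem provides a weak* null sequence of unit functionals $w_k$. Since $|w_k\circ P-w_k|\to0$, we may assume that $\langle w_k,y\rangle=0$. There are then vectors $e_k\in\ker p$ with $\langle w_k,e_k\rangle=-1$ and $|e_k|\le4$. Let
$$C_k=\{z:\langle p+w_k,z\rangle\le0\},$$
and form $D$ by (3.2) with $r_k=1$. We have $p+w_k\in\nu(D,a_k)$, so $p\in\nu(D,0)$.

The vector $y+e_k$ belongs to $K_4\cap\ker(p+w_k)$. Together with Lemma 3.4(a), this shows that every point of $D$ is $4$-mobile. By (3.1), $p\notin F_\varepsilon(D,z)$ for all $z\in D$ and all $\varepsilon<1/5$. This contradicts Theorem 4.1(c). $\square$

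In $\mathbf R^n$ the cone $\hat N_F$ itself satisfies the hypotheses of the corollary, so it is the largest rule that does. The next two examples show the role of the assumptions.

EXAMPLE 4.5. Monotonicity cannot be dropped from the second part of Theorem 4.2. In $\mathbf R^2$, let $\nu(C,x)=\{0\}$ if $C$ agrees near $x$ with an invertible affine image of a quadrant having its vertex at $x$. Otherwise let $\nu(C,x)=\hat N_F(C,x)$. This rule generates Clarke's cone. At such a vertex, however, $\hat N_\nu$ consists only of the two boundary rays of $\hat N_F$.

EXAMPLE 4.6. Invariance under isometries cannot replace (N3) in Theorem 4.1 or Corollary 4.4(a). In the Euclidean plane, let $\nu(C,x)$ consist of $0$ and the positive multiples of those $v\in\partial d_C(x)$ with $|v|\ge1/2$. This cone is local, has closed graph, and lies between the proximal normals and $N_C(x)$. Let $C$ be the complement of the open positive quadrant. Then $\partial d_C(0)$ is the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. So $\nu(C,0)$ is a full quadrant, whereas $\hat N_F(C,0)$ is a pair of rays.

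**5. Rules of subgradients.** For functions, multiplication by a large constant takes the place of the maps $R_M$. Covariance under automorphisms is therefore not assumed.

**DEFINITION 5.1.** A *rule of subgradients* $\sigma$ assigns a set $\sigma_\varepsilon f(x)\subset E^*$ to each lsc $f:E\to(-\infty,+\infty]$, each $x$ with $f(x)$ finite, and each $\varepsilon>0$, subject to the following conditions.

(S1) $\sigma_\varepsilon f(x)\subset\sigma_{\varepsilon'}f(x)$ for $\varepsilon\le\varepsilon'$, and $\sigma_{\lambda\varepsilon}(\lambda f)(x)=\lambda\sigma_\varepsilon f(x)$ for $\lambda>0$.

(S2) If $f=g$ near $x$, then $\sigma_\varepsilon f(x)=\sigma_\varepsilon g(x)$.

(S3) If $g(z)=f(z+b)+\langle w,z\rangle+c$, then $\sigma_\varepsilon g(x)=\sigma_\varepsilon f(x+b)+w$.

The rule is *monotone* if $f\le g$ and $f(x)=g(x)$ imply $\sigma_\varepsilon f(x)\subset\sigma_\varepsilon g(x)$. It is *exact* if it does not depend on $\varepsilon$.

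The basic example is the monotone rule $F$. Here $v\in F_\varepsilon f(x)$ means that
$$f(z)\ge f(x)+\langle v,z-x\rangle-\varepsilon|z-x|$$
for $z$ near $x$. We put $F_0f(x)=\bigcap_{\varepsilon>0}F_\varepsilon f(x)$.

As in [18], let $\hat\partial_\sigma f(x)$ be the set of weak* limits of sequences $v_k\in\sigma_{\varepsilon_k}f(x_k)$, where $x_k\to x$, $f(x_k)\to f(x)$ and $\varepsilon_k\to0$. Norm limits define $\hat\partial^s_\sigma f(x)$. Using weak* limits of $v_k\in\sigma_{\varepsilon_k}(t_kf)(x_k)$ with $t_k\searrow0$ instead defines $\hat\partial^\infty_\sigma f(x)$. The rule *generates Clarke's gradient* if
$$\partial f(x)=\operatorname{cl}^*\operatorname{co}\big[\hat\partial_\sigma f(x)+\hat\partial^\infty_\sigma f(x)\big]\tag{5.1}$$
for all lsc $f$ and all $x$ with $f(x)$ finite. The right side is empty when $\hat\partial_\sigma f(x)$ is.

**THEOREM 5.2.** (i) [18, Theorem 6.1] *In every Banach space, $\hat\partial_Ff(x)\subset\partial f(x)$.*

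(ii) [14; 13, Theorems 2.34, 2.38 and 3.57] *If $E$ is Asplund, then $F$ generates Clarke's gradient. Moreover, each element of $\hat\partial_Ff(x)$ is the weak\* limit of a sequence $v_k\in F_0f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$.*

We next adapt the construction of §3. Call $f$ *$L$-steep* at $z$ if $f(z)$ is finite and $0\notin F_Lf(z)$. This says that $z$ is a limit of points $z'$ with $f(z')<f(z)-L|z'-z|$.

Let lsc functions $f_k$ with $f_k(0)=0$ and radii $r_k>0$ be given. Decrease $r_k$ so that $f_k\ge-1/k$ on $B(0,r_k)$. If $f_k$ is real valued and continuous, require also that $f_k\le1/k$ there. Let $a_k$, $\rho_k$, $V_k$ and $D_0$ be as in §3. Fix a continuous nonincreasing $\kappa:[0,\infty)\to[0,+\infty]$ that equals $+\infty$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define
$$g_0(z):=-|Pz|^{1/2}+\sum_k\kappa(\rho_k(z)),\qquad\varphi_k(z):=f_k(z-a_k)+\frac1k,$$
$$g:=g_0\ \text{ on }D_0,\qquad g:=\min\{g_0,\varphi_k\}\ \text{ on }V_k.\tag{5.2}$$
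Then $g\le g_0$ and $g(0)=g_0(0)=0$. Also $g=\varphi_k$ near $a_k$, so $g(a_k)=1/k$.

**LEMMA 5.3.** (a) *The functions $g_0$ and $g$ are lsc. If all the $f_k$ are real valued and continuous, so is $g$.*

(b) $\partial g_0(0)=\emptyset$.

(c) *If each $f_k$ is $k$-steep at all $z\in B(0,r_k)$ with $f_k(z)\le1$, then $\partial g(0)=\emptyset$.*

**PROOF.** (a) The function $g_0$ is lsc, and it is continuous off $0$ as a map into $(-\infty,+\infty]$. So $g$ is lsc on each $V_k$. Since $\varphi_k\ge0$ on $V_k$, we have $g(z)\ge-|Pz|^{1/2}$ everywhere, with equality on $D_0$. Hence $g$ is also lsc at the points of $D_0$.

In the continuous case, $g$ is finite and continuous on each $V_k$. Upper semicontinuity at points of $D_0\setminus\{0\}$ follows from $g\le g_0$. At $0$ it follows from $g\le 0$ on $D_0$ and $g\le2/k$ on $V_k$.

(b), (c) We first show that an lsc function $\psi$ with $\psi(0)=0$ has $\partial\psi(0)=\emptyset$ if it satisfies the condition
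$$\text{for each }L>0,\ \psi\text{ is }L\text{-steep at all }z\text{ near }0\text{ with }\psi(z)<1.\tag{5.3}$$
Apply Lemma 3.3 in $E\times\mathbf R$, with the sum norm, the vector $(0,-1)$ and the functional $(z,\alpha)\mapsto-\alpha$. A point $(z,\alpha)$ with $\alpha>\psi(z)$ is $\eta$-mobile in $\operatorname{epi}\psi$ for all $\eta$. A point $(z,\psi(z))$ near the origin is $(1/L)$-mobile, because it is a limit of points $(z',\psi(z)-L|z'-z|)$ of the epigraph with $z'\ne z$. Thus $(0,-1)\in T_{\operatorname{epi}\psi}(0,0)$, and no $(v,-1)$ lies in the polar cone.

Now let $g_0(z)$ be finite, and take a unit vector $e\in\ker p$ with $Pz=|Pz|e$. Each $\rho_k(z+te)$ increases with $t\ge0$. Therefore
$$g_0(z+te)-g_0(z)\le|Pz|^{1/2}-(|Pz|+t)^{1/2}.$$
So $g_0$ is $L$-steep at $z$ whenever $|Pz|<1/(4L^2)$. This proves (5.3) for $g_0$, and hence (b).

For (c), let $g(z)<1$. If $g(z)=g_0(z)$, then $g$ inherits the steepness of $g_0$ at $z$, because $g\le g_0$. Otherwise $z$ lies in some $V_k$, with $g(z)=\varphi_k(z)$ and $g\le\varphi_k$ near $z$. In this case $g$ is $k$-steep at $z$. Thus $g$ satisfies (5.3). $\square$

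**6. The gradient theorems.** The results of §4 have the following counterparts.

**THEOREM 6.1.** *For a rule of subgradients $\sigma$ the following are equivalent, each being required for all lsc $f$ and all $x$ with $f(x)$ finite.*

(a) $\hat\partial_\sigma f(x)\subset\partial f(x)$.

(b) $\hat\partial^s_\sigma f(x)\subset\partial f(x)$.

(c) *If $v\in\sigma_\varepsilon f(x)$, then every neighborhood of $x$ contains a $z$ with $f(z)\le f(x)+K\varepsilon$ and $v\in F_{K\varepsilon}f(z)$. Here $K$ is a constant depending only on $\sigma$.*

(d) $\hat\partial_\sigma f(x)\subset\hat\partial_Ff(x)$.

*The equivalence remains true if the rule and all four statements are restricted to real valued continuous functions.*

**PROOF.** In (c)$\Rightarrow$(d), the values of $f$ at the new points converge to $f(x)$, by the bound in (c) and lower semicontinuity. Theorem 5.2(i) gives (d)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear.

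Suppose that no constant works in (c). Let $v_k\in\sigma_{\varepsilon_k}\psi_k(x_k)$ violate (c) for $K=2k^2$, and put
$$f_k(z)=\frac{\psi_k(x_k+z)-\psi_k(x_k)-\langle v_k,z\rangle}{k\varepsilon_k}.$$
By (S1) and (S3), $0\in\sigma_{1/k}f_k(0)$. If $z$ is small and $f_k(z)\le1$, then $\psi_k(x_k+z)\le\psi_k(x_k)+2k^2\varepsilon_k$. For such $z$ we have $v_k\notin F_{2k^2\varepsilon_k}\psi_k(x_k+z)$, so $f_k$ is $k$-steep at $z$.

Choose the $r_k$ accordingly and form $g$ by (5.2). Then $0\in\sigma_{1/k}g(a_k)$ and $g(a_k)\to g(0)$, so $0\in\hat\partial^s_\sigma g(0)$. But $\partial g(0)=\emptyset$ by Lemma 5.3(c). Thus (b) fails. The last assertion follows from Lemma 5.3(a). $\square$

**THEOREM 6.2.** *A rule of subgradients that generates Clarke's gradient exists on $E$ if and only if $E$ is Asplund. If such a rule $\sigma$ is monotone, then $\hat\partial_\sigma f(x)=\hat\partial_Ff(x)$ for all lsc $f$ and all $x$ with $f(x)$ finite.*

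**PROOF.** Existence in Asplund spaces is Theorem 5.2(ii). Suppose that $\sigma$ satisfies (5.1). If $v_k\in\sigma_{\varepsilon_k}f(x_k)$ is a bounded sequence, then $v_k/k\in\sigma_{\varepsilon_k/k}(f/k)(x_k)$ tends to $0$. So $0\in\hat\partial^\infty_\sigma f(x)$ whenever $\hat\partial_\sigma f(x)\ne\emptyset$. Hence (5.1) implies Theorem 6.1(a), and $\hat\partial_\sigma\subset\hat\partial_F$.

If $E$ is not Asplund, let $f=-\|\cdot\|$ for the norm of Theorem 2.4(iii). In this norm, $F_\varepsilon f(z)=\emptyset$ when $z\ne0$ and $2\varepsilon<\theta$. By (5.1), $\partial f(x)=\emptyset$ for $x\ne0$. This is impossible for a Lipschitz function.

Now let $\sigma$ be monotone. By Theorem 5.2(ii), it suffices to prove that $F_0f(x)\subset\hat\partial^s_\sigma f(x)$. Suppose that $v$ violates this inclusion. By (S3) we may assume that $x=0$, $f(0)=0$ and $v=0$. There is a $\delta>0$ such that
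$$|z|<\delta,\quad|f(z)|<\delta,\quad w\in\sigma_\varepsilon f(z)\quad\Longrightarrow\quad\varepsilon+|w|\ge\delta.\tag{6.1}$$
Form $g_0$ and $g$ from $f_k=kf$, with $r_k\le\delta$. Since $0\in F_0g(a_k)$, we have $0\in\partial g(0)$. By (5.1) there is a $w\in\hat\partial_\sigma g(0)$. Write $w$ as the weak* limit of $w_j\in\sigma_{\varepsilon_j}g(z_j)$, where $z_j\to0$, $g(z_j)\to0$ and $\varepsilon_j\to0$.

If $g(z_j)=g_0(z_j)$ for infinitely many $j$, monotonicity gives $w\in\hat\partial_\sigma g_0(0)\subset\partial g_0(0)$. This contradicts Lemma 5.3(b). So for large $j$ we have $z_j\in V_k$ and $g(z_j)=\varphi_k(z_j)$, where $k=k(j)\to\infty$.

Near $z_j$ the function $g$ agrees with $\min\{g,\varphi_k\}$. By (S2) and monotonicity, $w_j\in\sigma_{\varepsilon_j}\varphi_k(z_j)$. Consequently
$$w_j/k\in\sigma_{\varepsilon_j/k}f(z_j-a_k).$$
Moreover $|z_j-a_k|<\delta$, and $f(z_j-a_k)=(g(z_j)-1/k)/k\to0$. Now (6.1) gives $\varepsilon_j+|w_j|\ge k(j)\delta$ for large $j$. This contradicts the boundedness of $(w_j)$. $\square$

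**COROLLARY 6.3.** *Let $\sigma$ be an exact rule of subgradients on $\mathbf R^n$, $n\ge2$, defined either for all lsc functions or for all real valued continuous functions. Suppose that $\hat\partial_\sigma f(x)=\sigma f(x)\subset\partial f(x)$ throughout its domain. Then $\sigma\subset\hat\partial_F$. If $\sigma$ also contains the proximal subgradients, then $\sigma=\hat\partial_F$.*

**PROOF.** Apply Theorem 6.1 and the fact that, in $\mathbf R^n$, the set $\hat\partial_Ff(x)$ consists of the limits of proximal subgradients [16, Chapter 8]. $\square$

The corollary is false for rules defined only on locally Lipschitz functions, since Clarke's gradient itself has closed graph on that class.

**7. The tangent cone theorem.** In $\mathbf R^n$, Clarke's tangent cone is the lower limit of the nearby contingent cones [16, Theorem 6.26]. Treiman [17] showed that this fails in infinite dimensions. Borwein and Strojwas [4] restored it in reflexive spaces by using weak contingent cones. We show that no local, translation invariant substitute works in any other space.

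A *rule of tangents* assigns a set $\tau(C,x)\subset E$ to each closed $C$ and $x\in C$. We require only that $\tau(C,x)$ depend on the part of $C$ near $x$ alone, and that $\tau(C+b,x+b)=\tau(C,x)$.

**THEOREM 7.1.** *There is a rule of tangents on $E$ such that*
$$T_C(x)=\{h:\operatorname{dist}(h,\tau(C,z))\to0\text{ as }z\to x\text{ in }C\}\tag{7.1}$$
*for all closed $C$ and all $x\in C$ if and only if $E$ is reflexive.* (The value $z=x$ is allowed in the limit.)

**PROOF.** Sufficiency is the theorem of [4]; here is a short derivation. Let $\tau(C,z)$ be the set of weak limits of sequences $(z_j-z)/t_j$ with $z_j\in C$ and $t_j\searrow0$.

If $h\in T_C(x)$ and $\eta>0$, then $z+tB(h,\eta)$ meets $C$ for all $z\in C$ near $x$ and all small $t>0$. Weak compactness gives $\operatorname{dist}(h,\tau(C,z))\le\eta$.

Conversely, let $h$ belong to the right side of (7.1). Let $v$ be the weak* limit of $v_k\in F_0(C,x_k)$, where $x_k\to x$. Choose $h_k\in\tau(C,x_k)$ with $h_k\to h$ in norm. Since $\langle v_k,h_k\rangle\le0$, we get $\langle v,h\rangle\le0$. Theorem 2.4(ii) now gives $h\in T_C(x)$.

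Suppose that $E$ is not reflexive and that $\tau$ satisfies (7.1). A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. Since $\ker p$ is not reflexive, there is thus a basic sequence $(h_n)$ with $\langle p,h_n\rangle=1$ and $|h_n|\le2$. Let $G$ be the set of sums of convergent series $\sum c_nh_n$ with $c_n\in2^{-n}\mathbf Z$ for all $n$. The coefficient functionals are continuous, so $G$ is a closed additive subgroup of $E$.

For each $m$, all points of $G$ sufficiently close to $0$ lie in $E_m:=\overline{\operatorname{span}}\{h_n:n>m\}$. Hence $T_G(0)\subset\bigcap_mE_m=\{0\}$. The groups $C_k=R_kG$ likewise satisfy $T_{C_k}(0)=\{0\}$. By translation invariance, $\tau(C_k,z)$ is the same for all $z\in C_k$. So (7.1) forces
$$\tau(C_k,0)\subset\{0\}.$$

If $z\in C_k$, the points $z+2^{-n}R_kh_n$ lie in $C_k$ and tend to $z$. Also $R_kh_n=y+Ph_n/k\in K_{3/k}$. Thus every point of $C_k$ is $(3/k)$-mobile. Form $D$ by (3.2) with $r_k=1$. Then $y\in T_D(0)$ by Lemma 3.4(b), whereas $\tau(D,a_k)\subset\{0\}$ for all $k$. This contradicts (7.1). $\square$
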